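\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\E{\mathbb{E}}
\renewcommand*\P{\mathbb{P}}
\newcommand*\R{\mathbb{R}}
\newcommand*\Z{\mathbb{Z}}
\newcommand*\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Concentration in periodic and random potentials]{The concentration
inequality for height functions: a short proof for periodic potentials and
counterexamples for random ones}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The concentration inequality stated in~\cite{Kri21} for height functions in a
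stationary ergodic potential is false. Its fluctuation scale is wrong, and after
the scale is corrected it still fails, in every dimension, for a bounded
i.i.d.\ potential. We prove the rescaled inequality for potentials of
period~$2q$, with the exponent divided by~$q$. The proof consists of one
involution, one telescoping sum and Chernoff's bound. It uses no monotone
coupling and no martingale.
\end{abstract}

\maketitle

\section{Introduction} \label{s_intro}

A large random surface with prescribed boundary values often stays close to its
mean. Estimates of this kind are a standard step towards limit shape theorems
(e.g.~\cite{CEP96,CKP01,MT20}). Among the simplest random surfaces are the graph
homomorphisms into~$\Z$, or height functions
(e.g.~\cite{BHM00,Kah01,CPST20}).

This note concerns the weighted model of~\cite{KMT21}. A height function on a
region of~$\Z^m$ receives a weight that depends, through a potential~$\omega$ on
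the edges of~$\Z$, on the heights that it visits. Write~$\mu_n$ for the resulting
measure on a region~$R_n$ of diameter at most~$An$ with fixed boundary values,
and~$\mu_n \circ \P$ for its average over~$\omega$. For stationary ergodic
potentials, Krieger~\cite[Theorem~8]{Kri21} states that
\begin{equation} \label{e_claim}
	\mu_n \circ \P \Bigl( \max_{v \in R_n}
		\bigl| h(v) - E_{\mu_n} h(v) \bigr| \ge c \sqrt n \Bigr)
	\le 2 |R_n| \, e^{-nc^2/A}
	\qquad \text{for all $c > 0$ and $n \ge 1$.}
\end{equation}

\emph{We do not prove~\eqref{e_claim} as stated, because it is false.}
It fails already for the simple random walk bridge. The natural correction is to
replace~$c\sqrt n$ by~$cn$, but the corrected inequality fails for an i.i.d.\
potential taking two values. Moreover, for~$m=1$ and~$c=1$ no bound that tends to
zero can hold uniformly over the potentials that~\cite{Kri21} allows. These
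counterexamples form Theorem~\ref{thm_false}.

Our positive result, Theorem~\ref{thm_conc}, therefore uses the threshold~$cn$ and
a different hypothesis: the potential has period~$2q$. The bound is then
$2|R_n|e^{-nc^2/(qA)}$. It holds for each such potential, however large, in every
dimension and for all extendable boundary values. When~$q=1$, which includes the
uniform measure, this is exactly the right side of~\eqref{e_claim}. For odd~$q$,
the factor~$q$ is optimal up to a logarithm.

The usual proof of such inequalities is due to Cohn, Elkies and
Propp~\cite[Theorem~21]{CEP96}; see also~\cite{LT20}, and~\cite{MT20} for a
variant based on a Markov chain. It has four stages. One couples measures with
ordered boundary data, deduces a comparison of means, applies this to the
conditional measures obtained by revealing heights along a path, and invokes the
Azuma--Hoeffding inequality. This is the route of~\cite{Kri21}. For~$\omega=0$ it
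does give Theorem~\ref{thm_conc}, so in that case only our proof is new.

Our strategy is to bound a variance instead. The difference of two independent
samples can be reflected on any level cluster that avoids the boundary, provided
that the level is a multiple of the period. This gives a sign to the cross terms
when the squared difference is expanded along a path. The reflection also
preserves the \emph{sum} of the two samples. Hence the same variance bound holds
after exponential tilting, and Gaussian tails follow. We never compare different
boundary conditions or condition on part of the surface, and the proof quotes
nothing beyond Markov's inequality.

The ingredients have a history. The reflection is Sheffield's cluster
swap~\cite[Chapter~8]{She05}; see~\cite{CPST20} for the case of homomorphisms
and~\cite{CAP17} for an account of related transformations. The difference of two
samples is the subject of a reflection principle in~\cite[Section~5]{LT20}, and
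is used to bound the height variance of lozenge tilings
in~\cite[Section~3]{AG21}. The closest precedent for our variance bound is due to
Benjamini, H\"aggstr\"om and Mossel~\cite{BHM00}. For uniform homomorphisms pinned
at one vertex, they show that~$|h(u)-h(v)|$ is stochastically dominated by the
modulus of a simple random walk after~$d(u,v)$ steps. The passage from tilted
variances to tails is the classical argument behind Hoeffding's
lemma~\cite{Hoe63}.

Section~\ref{s_defs} fixes the notation. Section~\ref{s_proof} states both
theorems and proves the concentration inequality. The counterexamples are
verified in Appendix~\ref{app}.

\section{Definitions} \label{s_defs}

The model is that of~\cite{Kri21}, in lighter notation. Subsets of~$\Z^m$,
$m \ge 1$, carry the induced nearest-neighbor graph structure. Throughout,
$R \subset \Z^m$ is finite and connected. As in~\cite{KMT21}, its
boundary~$\partial R$ consists of the points of~$R$ with a neighbor outside~$R$.

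\begin{definition}[Height function]
An integer-valued function~$h$ on a subset of~$\Z^m$ is a \emph{height function}
if $h(x) \equiv x_1 + \dots + x_m \pmod 2$ for all~$x$, and $|h(x)-h(y)| = 1$ for
all adjacent~$x,y$. For a height function~$b$ on~$\partial R$, let~$M(R;b)$ be the
finite set of height functions on~$R$ that extend~$b$. We always assume that this
set is nonempty.
\end{definition}

\begin{definition}[Potential]
A \emph{potential} is a real sequence $\omega = (\omega_j)_{j \in \Z}$,
where~$\omega_j$ is attached to the edge~$\{j,j+1\}$. It has
\emph{period~$2q$}, for an integer~$q \ge 1$, if $\omega_{j+2q} = \omega_j$ for
all~$j$. The period need not be minimal.

A random potential, with law~$\P$ and expectation~$\E$, is \emph{admissible} if it
is stationary, is ergodic under the shift by~$2$, and satisfies
$\E \sup_j |\omega_j| < \infty$ and $\E \omega_0 = 0$. These are the conditions
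of~\cite[Assumption~4]{Kri21}.
\end{definition}

\begin{definition}[Quenched and annealed measures]
The Hamiltonian and the \emph{quenched measure} on~$M(R;b)$ are
\[
	H(h) = \sum_{\{x,y\} \in E(R)} \omega_{\min(h(x),h(y))} ,
	\qquad
	\mu(h) = \frac{e^{H(h)}}{\sum_{f \in M(R;b)} e^{H(f)}} ,
\]
where~$E(R)$ is the edge set of~$R$. If~$\omega$ is random, the \emph{annealed}
probability of an event~$B$, which may depend on~$\omega$, is
$\mu \circ \P(B) = \E[\mu(B)]$.
\end{definition}

\section{The concentration inequality} \label{s_proof}

In both theorems, $R_n \subset \Z^m$ is finite and connected, with
$\diam(R_n) := \max_{x,y \in R_n} |x-y|_1 \le An$ for some~$A>0$, and~$\mu_n$ is
the quenched measure on~$M(R_n;b_n)$. For a random potential we abbreviate
\[
	P_n(t) := \mu_n \circ \P \Bigl( \max_{v \in R_n}
		\bigl| h(v) - E_{\mu_n} h(v) \bigr| \ge t \Bigr) .
\]

\begin{theorem} \label{thm_conc}
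If~$\omega$ has period~$2q$, then for all~$c>0$ and~$n \ge 1$,
\begin{equation} \label{e_conc}
	\mu_n \Bigl( \max_{v \in R_n}
		\bigl| h(v) - E_{\mu_n} h(v) \bigr| \ge cn \Bigr)
	\le 2 |R_n| \, e^{-nc^2/(qA)} .
\end{equation}
The same bound holds for~$P_n(cn)$ if~$\omega$ is random and almost surely has
period~$2q$.
\end{theorem}

The next theorem explains why we have changed both the threshold and the
hypothesis of~\eqref{e_claim}.

\begin{theorem} \label{thm_false}
There are boxes~$R_n$ and boundary values~$b_n$ realizing each of the following.
\begin{enumerate}
\item[(a)] For $m=1$, $A=2$ and $\omega=0$, we have
	$P_n(\sqrt n/4) \ge 1/2 - 2/\sqrt n$ for all~$n$.
\item[(b)] For $m=1$, $A=42$ and each~$n$, some admissible potential of
	period~$2q$, with $q = 2n+1$, has $P_n(n) \ge 1/9$.
\item[(c)] For any $m \ge 1$ and $A=8m$, there are $\kappa>0$ and two admissible
	potentials, each taking two values and not depending on~$n$, with the
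	following properties for all large~$n$. The first is i.i.d.\ and has
	$P_n(n) \ge \kappa e^{-n/(12m)}$. The second has
	$P_n(n) \ge \kappa n^{-9}$.
\end{enumerate}
These bounds persist if~$E_{\mu_n} h(v)$ is replaced by any other centering that
depends only on~$n$, $v$ and~$\omega$, such as the annealed mean.
\end{theorem}

\begin{remark}
Part~(a) contradicts~\eqref{e_claim}. Parts~(b) and~(c) contradict it even with
the threshold~$cn$. For instance, in~(c) the claimed bound for~$c=1$ is
$2(8n+1)^m e^{-n/(8m)}$. The second potential in~(c) shows that letting the
constants depend on the law of~$\omega$ would not help. Part~(b) also shows that
for odd~$q \ge 3$, any factor that can replace~$q$ in~\eqref{e_conc} is at least a
constant times~$q/\log q$. We do not claim that periodicity is necessary for
concentration, and we do not decide whether $P_n(cn) \to 0$ for each fixed
admissible potential.
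\end{remark}

\begin{remark}
Two steps of~\cite{Kri21} fail. In the final computation, the bound
$l_v \le An/2$ gives $c^2n/l_v \ge 2c^2/A$, not $2c^2n/A$. This accounts for the
scale. In the proof of~\cite[Lemma~13]{Kri21}, the annealed measure conditioned on
the heights along a path is treated as the annealed measure with those heights
added to the boundary data. The two differ, because the conditioning changes the
law of~$\omega$.
\end{remark}

We turn to the proof of Theorem~\ref{thm_conc}. Lemma~\ref{lem_swap} is the
reflection, Corollary~\ref{cor_var} is the variance bound, and
Lemma~\ref{lem_conc} is the tail bound at one vertex.

Fix~$R$, $b$, a potential of period~$2q$, and a path $x_0, x_1, \dots, x_l = v$
in~$R$ with $x_0 \in \partial R$ and~$l \ge 1$. For $\lambda \in \R$,
let~$\mu^\lambda$ be the probability measure on~$M(R;b)$ proportional to
$e^{H(h) + \lambda h(v)}$. Let~$h$ and~$h'$ be independent samples
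from~$\mu^\lambda$, write~$E$ for expectation over the pair, and put
\[
	D := \tfrac12 (h - h') .
\]
The function~$D$ is integer-valued, vanishes on~$\partial R$, and changes by at
most~$1$ along each edge.

\begin{lemma}[cf.\ {\cite[Chapter~8]{She05}}] \label{lem_swap}
Let $k \in q\Z$ and $y \in R$, and let~$B$ be an event determined by the
function~$|D-k|$. Then
\[
	E \bigl[ k \, (D(y) - k) \, \one_B \bigr] \le 0 .
\]
\end{lemma}

\begin{proof}
Pairs with $D(y) = k$ contribute nothing. For the other pairs, let~$C$ be the
connected component of~$y$ in $\{x \in R \colon D(x) \ne k\}$. The sign of~$D-k$
is constant on~$C$. If~$C$ meets~$\partial R$, this is the sign of~$-k$, so the
contribution of the pair is nonpositive.

If~$C$ avoids~$\partial R$, replace
\[
	(h, h') \quad \text{by} \quad (h' + 2k, \, h - 2k) \qquad \text{on } C,
\]
and change nothing elsewhere. At a vertex of~$R \setminus C$ adjacent to~$C$ we
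have~$D = k$, so the two displayed pairs agree there. Thus on each edge of~$R$,
the new pair equals one of the two displayed pairs at both endpoints. It
therefore lies in~$M(R;b)^2$, and $H(h) + H(h')$ is unchanged because~$2k$ is a
multiple of the period. The sum~$h+h'$ is unchanged too, so the new pair has the
same probability as the old one.

The replacement negates~$D-k$ on~$C$, so it preserves~$|D-k|$, $C$ and~$B$. It is
thus an involution that reverses the sign of the integrand, and the contributions
of these pairs cancel.
\end{proof}

\begin{corollary} \label{cor_var}
For every $\lambda \in \R$ we have $\Var_{\mu^\lambda} h(v) \le ql$.
\end{corollary}

\begin{proof}
Write $D_i = D(x_i)$, so that $D_0 = 0$. Cut the interval~$[0,l]$ into
\emph{pieces} at all the indices~$i$ with $D_i \in q\Z$. Each piece~$[i,j]$ has
$D_i \in q\Z$ and $|D_j - D_i| \le q$. By telescoping,
\begin{align*}
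	D_l^2
	&= \sum_{\text{pieces } [i,j]}
		\bigl( 2 D_i (D_j - D_i) + (D_j - D_i)^2 \bigr) \\
	&\le 2 \sum_{\text{pieces } [i,j]} D_i (D_j - D_i)
		+ q \sum_{s=1}^l |D_s - D_{s-1}| .
\end{align*}
For $i<j$ and $k \in q\Z$, the event that~$[i,j]$ is a piece and $D_i = k$ is
determined by~$|D-k|$. Apply Lemma~\ref{lem_swap} to this event with $y = x_j$,
and add over~$i,j,k$. This shows that the first sum in the last line has
nonpositive expectation.

In the second sum, $|D_s - D_{s-1}|$ is the indicator that the i.i.d.\ signs
$h(x_s) - h(x_{s-1})$ and $h'(x_s) - h'(x_{s-1})$ differ. This has probability at
most~$1/2$. Hence $\Var_{\mu^\lambda} h(v) = 2E[D_l^2] \le ql$.
\end{proof}

\begin{remark}
When~$q=1$ every piece is a single edge, and the argument says that the variance
grows by at most~$1$ from a vertex to its neighbor.
\end{remark}

\begin{lemma}[Concentration at one vertex, cf.\ {\cite[Theorem~21]{CEP96}}]
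\label{lem_conc}
For all~$t>0$,
\[
	\mu \bigl( |h(v) - E_\mu h(v)| \ge t \bigr) \le 2 e^{-t^2/(2ql)} .
\]
\end{lemma}

\begin{proof}
Let $\psi(\lambda) = \log E_\mu e^{\lambda (h(v) - E_\mu h(v))}$. Then
$\psi(0) = \psi'(0) = 0$ and $\psi''(\lambda) = \Var_{\mu^\lambda} h(v) \le ql$,
so $\psi(\lambda) \le ql\lambda^2/2$. Markov's inequality with
$\lambda = \pm t/(ql)$ bounds each of the two tails by~$e^{-t^2/(2ql)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_conc}]
Heights on~$\partial R_n$ are deterministic. For any other $v \in R_n$, take the
maximal segment in~$R_n$ through~$v$ parallel to the first axis. Its length is at
most~$An$ and both of its ends lie in~$\partial R_n$. So Lemma~\ref{lem_conc}
applies with some $l \le An/2$. Taking $t = cn$ and summing over~$v$
gives~\eqref{e_conc}. Averaging over~$\omega$ gives the annealed bound.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm_false}} \label{app}

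In each part we find a vertex~$v$ and bound $\mu_n(|h(v) - z| \ge t)$ from below,
uniformly in $z \in \R$. This covers every choice of centering.

In~(b) and~(c) the potential has the form
\begin{equation} \label{e_wells}
	\omega_j = \beta \bigl( \one_{\{j \in S\}} - \P(0 \in S) \bigr) ,
\end{equation}
where $\beta>0$ and $S \subset \Z$ is a stationary random set that is ergodic
under the shift by~$2$. Such a potential is admissible. Call~$\{j,j+1\}$ a
\emph{well} if $j \in S$. Then~$\mu_n(h)$ is proportional to~$e^{\beta N(h)}$,
where~$N(h)$ counts the edges of~$R_n$ that~$h$ maps onto wells.

\begin{proof}[Proof of (a)]
Take $R_n = \{0, \dots, 2n\}$ with zero boundary values. The standard estimates
$\binom nj \le 2^n/\sqrt n$ and $\binom{2n}{n} \ge 4^n/(2\sqrt n)$ give
\[
	\mu_n \bigl( h(n) = 2j - n \bigr)
	= \binom nj^2 \Big/ \binom{2n}{n} \le \frac{2}{\sqrt n} .
\]
At most $\sqrt n/4 + 1$ integers of a given parity lie within~$\sqrt n/4$ of~$z$.
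Hence $\mu_n(|h(n) - z| < \sqrt n/4) \le 1/2 + 2/\sqrt n$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $q = 2n+1$ and $R_n = \{0, \dots, 14q\}$, with $b_n(0) = 0$ and
$b_n(14q) = 2q$. Let $S = U + q\Z$, with~$U$ uniform on $\{0, \dots, q-1\}$.
Since~$q$ is odd, $S$ is ergodic under the shift by~$2$.

Suppose that $1 \le U \le q-2$, which has probability at least~$1/3$. Then the
only wells that meet~$[0,2q]$ are $\{U, U+1\}$ and $\{U+q, U+q+1\}$. Every height
function must cross each of the other~$2q-2$ edges of~$[0,2q]$. So the maximizers
of~$N$ are the walks that climb straight from~$0$ to~$2q$, apart from~$a$ extra
round trips across the first well and~$6q-a$ across the second. There is one such
walk for each $a \in \{0, \dots, 6q\}$.

This walk stays at or below~$U+1$ until time $U+2a+1$, and at or above~$U+q$ from
time $U+q+2a$ onwards. Thus
\[
	h(7q) \le U+1 \quad \text{if } a \ge 4q ,
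	\qquad
	h(7q) \ge U+q \quad \text{if } a \le 2q .
\]
Each case covers~$2q+1$ of the~$6q+1$ maximizers, which is more than a third. As
$\beta \to \infty$, the measure~$\mu_n$ tends to the uniform measure on the
maximizers. Fix~$\beta$ so large that both displayed bounds on~$h(7q)$ have
probability at least~$1/3$ for each $U \in \{1, \dots, q-2\}$. The levels~$U+1$
and~$U+q$ are~$2n$ apart, so $\mu_n(|h(7q) - z| \ge n) \ge 1/3$ for all~$z$.
Averaging over~$U$ gives the bound~$1/9$.
\end{proof}

\begin{proof}[Proof of (c)]
Write $\Lambda_r = \{x \in \Z^m \colon |x|_\infty \le r\}$. This box has
$m(2r)^m + O(r^{m-1})$ edges; implied constants depend only on~$m$. Take
$R_n = \Lambda_{4n}$ and $\beta = (4m)^m$, and let~$b_n$ be the restriction
to~$\partial R_n$ of the height function
\[
	b(x) = \sin \bigl( \tfrac\pi2 (x_1 + \dots + x_m) \bigr) \in \{-1,0,1\} .
\]
Every $h \in M(R_n;b_n)$ satisfies
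\begin{equation} \label{e_range}
	|h(x)| \le 4n + 1 - |x|_\infty ,
\end{equation}
so~$\mu_n$ depends only on $S \cap [-4n-1, 4n]$. Let~$T_n$ be the event that this
intersection is $\{-2n-1, 2n\}$. On~$T_n$, the only wells within reach are
$\{2n, 2n+1\}$ and its negative. We claim that for all large~$n$,
\begin{equation} \label{e_split}
	\mu_n \bigl( h(0) \ge n \bigr) = \mu_n \bigl( h(0) \le -n \bigr)
	\ge \tfrac13 \qquad \text{on } T_n .
\end{equation}

The two probabilities are equal because the map $h \mapsto -h(-\,\cdot\,)$
preserves both the boundary values and~$N$. To bound them from below, consider
\[
	h^*(x) = \min \Bigl\{ 2n + |b(x)| , \;
		\min_{y \in \partial R_n} \bigl( b(y) + |x-y|_1 \bigr) \Bigr\} .
\]
As a minimum of height functions, $h^*$ is a height function. It equals~$b$
on~$\partial R_n$ and $2n + |b|$ on~$\Lambda_{2n-2}$, so
$N(h^*) \ge |E(\Lambda_{2n-2})|$.

Now let $h \in M(R_n;b_n)$ have $|h(0)| < n$. An edge counted by~$N(h)$ has
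$|h| \ge 2n$ at both ends, so by~\eqref{e_range} it lies in~$\Lambda_{2n+1}$. It
cannot lie in~$\Lambda_{\lfloor n/m \rfloor}$, where $|h| < 2n$. Therefore
\begin{align*}
	N(h^*) - N(h)
	&\ge |E(\Lambda_{2n-2})| - |E(\Lambda_{2n+1})|
		+ |E(\Lambda_{\lfloor n/m \rfloor})| \\
	&= m (2n/m)^m + O(n^{m-1}) .
\end{align*}
An element of~$M(R_n;b_n)$ is determined by its increments along a spanning tree,
so there are at most~$2^{|R_n|}$ of them. Comparing weights with that of~$h^*$
gives
\[
	\mu_n \bigl( |h(0)| < n \bigr)
	\le \exp \bigl( -(m - \log 2)(8n)^m + O(n^{m-1}) \bigr) \longrightarrow 0 .
\]
This proves~\eqref{e_split}. Consequently $\mu_n(|h(0) - z| \ge n) \ge 1/3$
on~$T_n$ for all~$z$, and $P_n(n) \ge \P(T_n)/3$ for all large~$n$.

For the first potential, let~$S$ contain each integer independently with
probability $\theta = 1/(100m)$. Since $-\log(1-\theta) \le 1/(99m)$,
\[
	\P(T_n) = \theta^2 (1-\theta)^{8n} \ge \theta^2 e^{-n/(12m)} .
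\]

For the second, let~$S$ be the stationary renewal process whose gap law~$p(j)$ is
proportional to~$j^{-3}$, $j \ge 1$. Its mean gap~$\bar p$ is finite. The distance
to the next point of~$S$ is a stationary, irreducible and aperiodic Markov chain.
Hence~$S$ is mixing, and in particular ergodic under the shift by~$2$. The
event~$T_n$ occurs if $-6n-2$, $-2n-1$, $2n$ and $6n+1$ are consecutive points
of~$S$. So $\P(T_n) \ge p(4n+1)^3/\bar p$, which is at least a constant
times~$n^{-9}$.
\end{proof}

\end{document}
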